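# Near-best low-rank completion of arbitrary matrices on most rows and columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether random entries of a matrix suffice to approximate it as well as its truncated singular value decomposition does. We give a polynomial-time rank continuation method that uses $O(nk\varepsilon^{-1}\log^2(2k/\varepsilon))$ random entries of an arbitrary $n\times n$ matrix and returns a matrix of rank $O(k)$. With high probability, outside some $\varepsilon n$ rows and columns, its Frobenius error is at most a constant times the best rank-$k$ error, plus any prescribed tolerance. No incoherence is assumed, and the sample size depends on neither the condition number nor the accuracy. The number of exceptional rows and columns is optimal up to the squared logarithm. For a $\mu$-incoherent matrix of rank $k$, a second method recovers the whole matrix from $O(\mu kn\log^2 n)$ entries, and amplifies the normalized noise by only a constant factor, even when the noise is adversarial.

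## 1 Introduction

Suppose that $A\in\mathbb R^{m\times n}$ is observed on a random set $\Omega$ that contains each index pair independently with probability $p$. Let $\mathrm P_\Omega$ set the other entries to zero, and put
$$N=m+n,\qquad \Lambda=\log^2(e+pN),\qquad \|E\|_\Omega=p^{-1/2}\|\mathrm P_\Omega E\|_F .$$
We assume $p\ge 1/N$. The normalization gives $\mathbb E\|E\|_\Omega^2=\|E\|_F^2$ for fixed $E$.

Vandereycken [20] completes $A$ by minimizing $\|A-X\|_\Omega$ over the manifold of rank-$k$ matrices. His last experiment concerns a discretized smooth function, whose singular values decay without vanishing. Optimization at a fixed rank performs poorly there, whereas raising the rank gradually works well. His analysis covers neither this continuation nor the error on the unobserved entries.

The experiment raises a basic question. Let $A_k$ be a best rank-$k$ approximation of $A$. Can an efficient method reach an error of order $\|A-A_k\|_F$ from about $k$ entries per row? The difficulty is that this error may be exponentially small compared with $A$, and that nothing is known about the singular vectors.

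Some part of the matrix must be given up, since one large unobserved entry cannot be detected. Following Kelner, Li, Liu, Sidford and Tian [12], we give up a few rows and columns. We call a row or a column a *line*. For a set $B$ of lines, $E^B$ denotes $E$ with these lines set to zero.

**Theorem 1.1.** *There is an absolute constant $C$ such that, with probability at least $1-1/N$, the following holds simultaneously for all $A\in\mathbb R^{m\times n}$, $1\le k\le N$ and $\xi>0$. Algorithm 1 returns a matrix $\widehat X$ of rank at most $Ck$. For every $L$ of rank at most $k$ and every set $B_0$ of at most $3k\Lambda/p$ lines, there is a set $B$ of lines with*
$$|B|\le Ck\Lambda/p,\qquad \|(L-\widehat X)^B\|_F\le C\big(\|(A-L)^{B_0}\|_\Omega+\xi\big).$$
*The algorithm takes $O\big(N\log(N+N\|A\|_\Omega/\xi)\big)$ steps, each dominated by two singular value decompositions (SVDs).*

Thus one sampling set serves all matrices. The noise $A-L$ may depend on $\Omega$, and it is unrestricted on the lines in $B_0$.

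**Corollary 1.2.** *Fix $A$, $k$ and $\xi$. With probability at least $1-2/N$, there is a set $B$ of at most $Ck\Lambda/p$ lines such that*
$$\|(A-\widehat X)^B\|_F\le C'\big(\|A-A_k\|_F+\xi\big),$$
*where $C'$ is an absolute constant.*

For $m=n$ and $0<\varepsilon<1$, we have $|B|\le\varepsilon n$ once $pn$ exceeds a constant times $(k/\varepsilon)\log^2(2k/\varepsilon)$. This number of samples per row is independent of $n$. The algorithm does not identify $B$.

Under the usual incoherence assumption, no line has to be given up.

**Theorem 1.3.** *There are absolute constants $\beta,C>0$ with the following property. Fix orthogonal projectors $P$ on $\mathbb R^m$ and $P'$ on $\mathbb R^n$ whose diagonal entries are at most $\beta p/\log^2N$. With probability at least $1-1/N$, simultaneously for all $A$, all $L=PLP'$ and all $\xi>0$, Algorithm 2 returns $\widehat X$ with*
$$\|L-\widehat X\|_F\le C\big(\|A-L\|_\Omega+\xi\big).$$
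*The algorithm solves $\lceil\log_2(2+\|A\|_\Omega/\xi)\rceil$ semidefinite programs of polynomial size. It is not given $P$, $P'$ or the rank.*

A rank-$k$ matrix of size $n\times n$ is $\mu$-incoherent if the projectors onto its column and row spaces have diagonal entries at most $\mu k/n$. For such a matrix, Theorem 1.3 needs $O(\mu kn\log^2n)$ samples. Truncating $\widehat X$ to rank $k$ at most doubles the error.

### 1.1 The proposed method: rank continuation with rescaling

Give each line $a$ a weight $w_a\in(0,1]$, and collect the row and column weights in diagonal matrices $W_1$ and $W_2$. For a scale $\lambda>0$, write $\widetilde E=W_1EW_2/\lambda$. We use the cost function
$$F_\lambda(X,w)=\frac1\alpha\|\widetilde A-\widetilde X\|_\Omega^2+2\sum_l\log\big(1+\sigma_l(\widetilde X)\big)+\gamma\sum_a\log\frac1{w_a^2},\qquad \gamma=\frac{\alpha^2p}{\Lambda}. \tag{1}$$
The second term penalizes the rank, and lowering $\lambda$ admits new singular values. The weights let the method shrink a line that carries too much of the residual or of the singular vectors. The third term charges for doing so.

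Section 3 defines *stationary* pairs $(X,w)$ and a computable *total load* $Q$. It also fixes the absolute constants $\alpha\le1/2$ and $C_1$.

**Algorithm 1** (input: $\Omega$, $\mathrm P_\Omega A$, $p$, $k$, $\xi$).

1. Set $X=0$, all $w_a=1$, and $\lambda=(\|A\|_\Omega+\xi)/\sqrt{\alpha\gamma}$.
2. Apply the steps of Lemma 3.2 until $(X,w)$ is stationary.
3. If $Q>3C_1k$, return the last saved $\widehat X$.
4. Let $X_b$ be the part of the SVD of $\widetilde X$ with singular values above $1$. Save $\widehat X=\lambda W_1^{-1}X_bW_2^{-1}$.
5. If $\lambda\sqrt k\le\xi$, return $\widehat X$. Otherwise halve $\lambda$ and go to step 2.

### 1.2 Relation to existing recovery guarantees

Exact completion of incoherent matrices goes back to Candès and Recht [5]. Cai, Lu and You [3] recently obtained sample bounds linear in the rank, up to logarithms, for Riemannian methods. Hariri [10] obtained the optimal order $\mu kn\log n$. For exact data, this is one logarithm better than Theorem 1.3, whose contribution is stability.

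For deterministic noise, the bound of Candès and Plan [4] loses a factor of order $\sqrt n$ against Theorem 1.3. Krahmer and Stöger [14] showed that a dimension-dependent loss does occur for nuclear norm minimization. The guarantees of [13] depend on the condition number. Those of [8, 17] contain a term that depends on the size of the entries and remains when the noise vanishes.

The closest work is [12]. It introduced completion on 99% of the lines without structural assumptions. Its rounds use fresh samples, so its sample size depends on the accuracy, and it also contains factors $k^{o(1)}$ and $\log n$. For the whole of an incoherent matrix, [12] uses $nk^{2+o(1)}$ samples and amplifies the noise by about $k^{3/2}$, up to logarithms. A single sampling set for a class of matrices was studied in [2], under stronger incoherence assumptions and with order $nk^2$ entries.

Several ingredients have precedents. The logarithmic penalty is the log-det heuristic [6], rank-one updates appear in [16], and the rescaling is in the spirit of Forster's transform [7, 9]. Proposition 2.3 refines the max-norm bounds of [8, 18]. Its proof combines a PAC-Bayesian change of measure [15] with a decomposition by magnitude, as used for Fourier sampling in [11].

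### 1.3 Outline of the paper

Section 2 proves the sampling inequalities. Section 3 analyzes Algorithm 1, and Section 4 proves Theorem 1.3. Section 5 gives a lower bound and returns to smooth functions.

Throughout, $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

## 2 Sampling inequalities for low-rank matrices

In this section we compare $\|E\|_\Omega$ with $\|E\|_F$ for matrices $E$ that may depend on $\Omega$.

### 2.1 Positive semidefinite lifts

A *lift* of $E$ is a positive semidefinite $N\times N$ matrix whose upper right $m\times n$ block is $E$. Its diagonal is indexed by the lines. For a compact SVD $E=U\Sigma V^T$, the *balanced lift* is
$$\begin{bmatrix}U\\V\end{bmatrix}\Sigma\begin{bmatrix}U\\V\end{bmatrix}^T .$$
Lifts can be added. A lift of $E$ also gives lifts of $-E$ and $E^B$ with no larger diagonal entries. The following fact is known [1].

**Lemma 2.1.** *Every lift $Z$ of $E$ satisfies*
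$$2\|E\|_*\le\operatorname{tr}Z,\qquad \sum_l\log(1+\sigma_l(E))\le\log\det(I+Z/2).$$
*The balanced lift gives equality in both.*

*Proof.* Let $J=\operatorname{diag}(I_m,-I_n)$. Then $Z\succeq Z-JZJ$, and the positive eigenvalues of $Z-JZJ$ are the nonzero numbers $2\sigma_l(E)$. Hence the $l$th largest eigenvalue of $Z$ is at least $2\sigma_l(E)$. The balanced lift has exactly these nonzero eigenvalues. ∎

### 2.2 A change of measure

We use two standard facts. The first is the Donsker–Varadhan inequality: for probability measures $\pi,\pi^0$ and bounded measurable $f$,
$$\mathbb E_\pi f\le \mathrm{KL}(\pi\|\pi^0)+\log\mathbb E_{\pi^0}e^f. \tag{2}$$
The second is a case of Bernstein's inequality [21, §§2.7–2.8]. If $(g_l,g_l')$ are i.i.d. centered jointly Gaussian pairs with variances at most $2$, then for an absolute $c>0$,
$$\Pr\Big(\Big|\frac1q\sum_{l=1}^qg_lg_l'-\mathbb Eg_1g_1'\Big|>u\Big)\le2e^{-cqu^2},\qquad 0<u\le1. \tag{3}$$

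Let $\delta\le1/2$ be a power of two, and let $t$ range over $1,\frac12,\frac14,\dots,\delta$. For each $t$, fix a reference probability measure $\pi_t^0$ and a measurable decoder $y\mapsto\widehat E_t(y)\in\mathbb R^{m\times n}$, neither depending on $\Omega$. A *code* for $E$ is a family of probability measures $\pi_t$ such that
$$\pi_t\big(|\widehat E_t(y)_{ij}-E_{ij}|>t/4\big)\le\delta^2\qquad\text{for all }i,j,t.$$
Its *cost* is $\mathcal C=\sum_t\big(t^2\,\mathrm{KL}(\pi_t\|\pi^0_t)+\log N\big)$.

**Lemma 2.2.** *With probability at least $1-1/N$, every $E$ with entries in $[-1,1]$ and every code for $E$ satisfy*
$$\|E\|_\Omega^2\lesssim\|E\|_F^2+\delta^2N^2+\mathcal C/p,\qquad \|E\|_F^2\lesssim\|E\|_\Omega^2+\delta^2N^2+\mathcal C/p .$$

*Proof.* For a fixed set $S$ of entries, the binomial moment generating function gives
$$\mathbb E\,e^{|S\cap\Omega|-2p|S|}\le1,\qquad \mathbb E\,e^{p|S|/2-|S\cap\Omega|}\le1 .$$
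Apply this to $S_t(y)=\{(i,j):|\widehat E_t(y)_{ij}|\ge t/2\}$, and put $x=3\log N$. By Fubini's theorem and Markov's inequality, the $\pi_t^0$-average of either exponential exceeds $e^{x/t^2}$ with probability at most $e^{-x/t^2}$. Likewise, $|\Omega|>2pmn+x$ has probability at most $e^{-x}$. These events have total probability at most $4e^{-x}\le1/N$. Assume that none occurs.

Given a code, set $\varphi_{ij}=\sum_tt^2\,\pi_t\big((i,j)\in S_t\big)$. Apply (2) to both exponents, multiply by $t^2$ and sum over $t$. This yields
$$\sum_\Omega\varphi_{ij}\le2p\sum_{i,j}\varphi_{ij}+3\mathcal C,\qquad \frac p2\sum_{i,j}\varphi_{ij}\le\sum_\Omega\varphi_{ij}+3\mathcal C. \tag{4}$$

If $t>4|E_{ij}|$, then $(i,j)\in S_t$ has probability at most $\delta^2$. If $|E_{ij}|\ge\delta$, some level $t$ lies in $(|E_{ij}|/2,|E_{ij}|]$, and at this level the probability is at least $1/2$. Therefore
$$\varphi_{ij}\le22E_{ij}^2+2\delta^2,\qquad E_{ij}^2\le8\varphi_{ij}+\delta^2 .$$
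Combining these bounds with (4) and the bound on $|\Omega|$ proves both claims. ∎

### 2.3 Matrices with a flat lift

**Proposition 2.3.** *With probability at least $1-1/N$, the following holds for all $\theta>0$ and all $E$. If $E$ has a lift $Z$ with diagonal entries at most $\theta p/\Lambda$, then*
$$\|E\|_\Omega^2\lesssim\|E\|_F^2+\theta\operatorname{tr}Z+\theta^2,\qquad \|E\|_F^2\lesssim\|E\|_\Omega^2+\theta\operatorname{tr}Z+\theta^2 .$$

*Proof.* First suppose that the diagonal of $Z$ is at most $1$, so that $|E_{ij}|\le1$. Let $\delta$ be the largest power of two not exceeding $1/(e+pN)$. There are $O(\sqrt\Lambda)$ levels.

At level $t$, let $y$ be an $N\times q$ matrix, where $q=\lceil C_0t^{-2}\log(1/\delta)\rceil$. Its columns are independent, with law $\mathcal N(0,I)$ under $\pi_t^0$ and $\mathcal N(0,I+Z)$ under $\pi_t$. Decode $y$ as the upper right block of $yy^T/q$. By (3), this is a code for $E$ if $C_0$ is large enough. Moreover,
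$$\mathrm{KL}(\pi_t\|\pi_t^0)=\tfrac q2\big(\operatorname{tr}Z-\log\det(I+Z)\big)\le\tfrac q2\operatorname{tr}Z .$$

Concavity in $p$ gives
$$p\log N\le\log(e+pN)=\sqrt\Lambda. \tag{5}$$
Hence $\mathcal C\lesssim\Lambda(\operatorname{tr}Z+1/p)$. Since $\delta^2N^2\le p^{-2}$, the additive error in Lemma 2.2 is $O\big((\Lambda/p)(\operatorname{tr}Z+1/p)\big)$.

In general, apply this to $Z/g$ with $g=\theta p/\Lambda$, and multiply by $g^2$. ∎

From here to the end of the proof of Theorem 1.1, we assume the event of Proposition 2.3. No other property of $\Omega$ is used. The next lemma makes the proposition applicable to every low-rank matrix.

**Lemma 2.4.** *Let $\theta>0$, $h\ge1$ and $\operatorname{rank}E\le h$. There are a set $B$ of lines and a number $s\ge0$ such that*
$$\|E^B\|_F\lesssim\|E\|_\Omega+\theta\sqrt h,\qquad s\lesssim\sqrt h\,\|E\|_\Omega+\theta h,\qquad \frac{\theta p}{\Lambda}|B|\le s,$$
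*and $E^B$ has a lift with diagonal at most $\theta p/\Lambda$ and trace at most $s$.*

*Proof.* Put $g=\theta p/\Lambda$, and minimize
$$2\|W_1EW_2\|_*+g\sum_a\log(1/w_a^2)$$
over $w\in(0,1]^N$. The sublevel sets are compact, so a minimizer exists. Let $E'=W_1EW_2$ at this minimizer, let $Z$ be its balanced lift, and put $s=\operatorname{tr}Z$ and $B=\{a:w_a<1\}$.

Multiplying $w_a^2$ by $\omega$ and rescaling $Z$ accordingly changes the trace by $(\omega-1)Z_{aa}$. By minimality and Lemma 2.1, $(\omega-1)Z_{aa}-g\log\omega\ge0$ for every admissible $\omega$. Letting $\omega\to1$ gives $Z_{aa}\le g$, with equality on $B$. In particular, $g|B|\le s$.

We have $s\le2\sqrt h\|E'\|_F$ and $\|E'\|_\Omega\le\|E\|_\Omega$. Proposition 2.3 now gives
$$\|E'\|_F^2\lesssim\|E\|_\Omega^2+\theta\sqrt h\,\|E'\|_F+\theta^2 .$$
Thus $\|E'\|_F\lesssim\|E\|_\Omega+\theta\sqrt h$. All claims follow, because $E^B=(E')^B$. ∎

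## 3 Convergence for the rescaled cost function

In this section we show that Algorithm 1 finds stationary pairs quickly, and that these pairs have the required rank and accuracy.

### 3.1 Descent steps

Fix $\lambda$, $X$ and $w$, and take a compact SVD $\widetilde X=U\Sigma V^T$. Split $\widetilde X=X_b+X_s$, where $X_b$ contains the singular values above $1$. Set
$$R=\widetilde A-\widetilde X,\quad G=p^{-1}\mathrm P_\Omega R,\quad \rho=\|R\|_\Omega^2,\quad r=\operatorname{rank}X_b,\quad \tau=\|X_s\|_* .$$
The *load* of row $i$ is
$$\chi_i=\frac1{\alpha p}\sum_{j:(i,j)\in\Omega}R_{ij}^2+\ell_i,\qquad \ell_i=\sum_lU_{il}^2\frac{\sigma_l}{1+\sigma_l}.$$
The load of a column is defined in the same way, using $V$. The total load is
$$Q=\sum_a\chi_a=\frac{2\rho}\alpha+2\sum_l\frac{\sigma_l}{1+\sigma_l},\qquad\text{so that}\qquad \frac\rho\alpha+r+\tau\le Q\le2\Big(\frac\rho\alpha+r+\tau\Big). \tag{6}$$

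**Definition 3.1.** The pair $(X,w)$ is *stationary* at scale $\lambda$ if the following hold.

- (S1) $\chi_a\le2\gamma$ for all $a$, and $\chi_a\ge\gamma/2$ whenever $w_a<1$.
- (S2) $\|G\|_2\le2\alpha$.
- (S3) $\langle G,X_s\rangle\ge\alpha(\tau-1)/4$.

**Lemma 3.2.** *If one of these conditions fails, the corresponding step below lowers $F_\lambda$ by at least $\gamma/6$.*

1. *Keeping $X$ fixed, halve $w_a^2$ if $\chi_a>2\gamma$. Double it if $\chi_a<\gamma/2$ and $w_a<1$.*
2. *Add $\alpha p\,uv^T$ to $\widetilde X$, where $u,v$ are leading singular vectors of $G$.*
3. *Subtract $(\alpha p/2)X_s$ from $\widetilde X$.*

In Algorithm 1 every $w_a^2$ is a power of two, so doubling preserves $w_a\le1$.

*Proof.* Let $Z$ be the balanced lift of $\widetilde X$. Multiplying $w_a^2$ by $\omega$ and rescaling $Z$ accordingly multiplies $\det(I+Z/2)$ by $1+(\omega-1)\ell_a/2$, by the matrix determinant lemma. Lemma 2.1 therefore bounds the change in the cost by
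$$\Delta F\le(\omega-1)\chi_a-\gamma\log\omega .$$
In both cases of step 1, this is below $-\gamma/6$.

Adding $\eta uv^T$ to $\widetilde X$ adds a positive semidefinite matrix of trace $2\eta$ to the lift. The second term of (1) then grows by at most $2\eta$, and so
$$\Delta F\le2\eta-2\eta\|G\|_2/\alpha+\eta^2/(\alpha p).$$
If (S2) fails and $\eta=\alpha p$, this is at most $-\alpha p$.

Subtracting $\eta X_s$ with $0\le\eta\le1$ lowers the second term of (1) by at least $\eta\tau$. Since $\|X_s\|_F^2\le\tau$,
$$\Delta F\le-\eta\tau+2\eta\langle G,X_s\rangle/\alpha+\eta^2\tau/(\alpha p).$$
If (S3) fails and $\eta=\alpha p/2$, this is at most $-\alpha p/4$. Finally, $\gamma\le\alpha p$. ∎

Letting $\omega\to1$ and $\eta\to0$ in these three bounds shows that every local minimizer of $F_\lambda$ is stationary. The next result therefore applies to all local minimizers.

### 3.2 The load of a stationary pair

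**Proposition 3.3.** *There are absolute constants $\alpha\in(0,1/2]$ and $C_1$ with the following property. Let $(X,w)$ be stationary at scale $\lambda$. For every $k\ge1$, every $L$ of rank at most $k$ and every set $B_0$ of lines,*
$$Q\le C_1\kappa,\qquad\text{where}\quad \kappa=k+\gamma|B_0|+\lambda^{-2}\|(A-L)^{B_0}\|_\Omega^2 .$$

*Proof.* In this proof, implied constants do not depend on $\alpha$. Put
$$M=\kappa+\rho+\alpha\tau,\qquad h=k+r,\qquad H=(\widetilde A-\widetilde L)^{B_0}.$$
The weights are at most $1$, so $\|H\|_\Omega^2\le\kappa$. We will show that $h\lesssim M\lesssim\kappa$.

*The small singular values.* Since $\min(1,\sigma)\le2\sigma/(1+\sigma)$, condition (S1) shows that the balanced lift of $X_s$ has diagonal at most $4\gamma$. Its trace is $2\tau$, and $\|X_s\|_F^2\le\tau$. Proposition 2.3 gives
$$\|X_s\|_\Omega^2\lesssim\tau+1\lesssim M/\alpha. \tag{7}$$

*Removing lines.* The matrix $(\widetilde L-X_b)^{B_0}=(R+X_s)^{B_0}-H$ has rank at most $h$. By (7), its squared $\Omega$-norm is $O(M/\alpha)$. Apply Lemma 2.4 to it with $\theta=\alpha$, and add $B_0$ to the resulting set of lines. We obtain $B\supseteq B_0$ and $s$ with
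$$s\lesssim\sqrt{hM/\alpha}+\alpha h,\qquad \gamma|B|\le\kappa+\alpha s, \tag{8}$$
such that $(\widetilde L-X_b)^B$ has a lift with diagonal at most $\alpha p/\Lambda$ and trace at most $s$.

Add to it a lift of $-X_s^B$. The result is a lift of $(\widetilde L-\widetilde X)^B=R^B-H^B$ with diagonal at most $5\alpha p/\Lambda$ and trace at most $s+2\tau$. By Proposition 2.3,
$$\|(\widetilde L-\widetilde X)^B\|_F^2\lesssim\rho+\kappa+\alpha(s+\tau)= M+\alpha s. \tag{9}$$

*The large singular values.* For a matrix $Y$, let $D(Y)=\sum_l\sigma_l(Y)^2/(1+\sigma_l(Y)^2)$. This is the sum, over the rows $y_i$ of $Y$, of the scores $y_i^T(I+Y^TY)^{-1}y_i$. It is also the sum of the analogous column scores, which equal $[I-(I+Y^TY)^{-1}]_{jj}$.

Deleting rows decreases $Y^TY$ in the semidefinite order. It can therefore only raise the remaining row scores and lower the column scores. Deleting first the rows and then the columns in $B$ shows that $D(Y)-D(Y^B)$ is at most the sum of the original scores of the lines in $B$.

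For $Y=\widetilde X$, each score is at most $2\ell_a\le4\gamma$. The Eckart–Young theorem gives $D(\widetilde X^B)\le k+\|(\widetilde L-\widetilde X)^B\|_F^2$. Since $r\le2D(\widetilde X)$, equations (8) and (9) yield
$$h\lesssim M+\alpha s\lesssim M+\sqrt{\alpha hM}+\alpha^2h .$$
For small enough $\alpha$, it follows that
$$h\lesssim M,\qquad \alpha s\lesssim\sqrt\alpha\,M. \tag{10}$$

*The residual.* By (S1) and (8), the residual on the removed lines satisfies
$$\rho_B:=\|R-R^B\|_\Omega^2\le2\alpha\gamma|B|\le2\alpha(\kappa+\alpha s).$$
Expanding $\rho=\langle G,R\rangle$ gives
$$\rho+\langle G,X_s\rangle=\rho_B+\langle G,H^B\rangle+\langle G,(\widetilde L-X_b)^B\rangle+\langle G,X_s-X_s^B\rangle .$$
The second term on the right is at most $\sqrt{\rho\kappa}$. The third is at most $\alpha s$, by (S2) and Lemma 2.1. The fourth involves only entries on the lines in $B$, so by (7) it is at most
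$$\sqrt{\rho_B}\,\|X_s\|_\Omega\lesssim\sqrt{(\kappa+\alpha s)M}.$$

By (S3), the left side is at least $\rho+\alpha(\tau-1)/4$. Using (10) and $1\le\kappa\le M$, we arrive at
$$M\lesssim\sqrt{\kappa M}+\alpha^{1/4}M .$$
Fix $\alpha$ small enough to absorb the last term. Then $M\lesssim\kappa$, and (6) and (10) give $Q\lesssim\kappa/\alpha$. ∎

### 3.3 Reconstruction on most rows and columns

From now on $\alpha$ is fixed, and implied constants may depend on it.

*Proof of Theorem 1.1.* We first count the steps. Initially $F_\lambda\le\gamma$, and always $F_\lambda\ge0$. Halving $\lambda$ at a stationary pair raises the cost by at most
$$\frac{3\rho}\alpha+2\sum_l\frac{\sigma_l}{1+\sigma_l}\le\tfrac32Q\le3\gamma N .$$
By Lemma 3.2, the first $J$ scales take $O(NJ)$ steps in total. Since $p\ge1/N$ and $k\le N$, step 5 ends the algorithm after $O(\log(N+N\|A\|_\Omega/\xi))$ scales.

At the first scale, Proposition 3.3 with $L=0$ and $B_0=\emptyset$ gives $Q\le2C_1k$. Hence some $\widehat X$ is saved.

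Now fix $L$ and $B_0$ as in the theorem, and put $\nu=\|(A-L)^{B_0}\|_\Omega$. We have $\gamma|B_0|\le3\alpha^2k\le k$. Whenever $\lambda\sqrt k\ge\nu$, it follows that $\kappa\le3k$, so the algorithm does not stop in step 3. The returned matrix was therefore saved at a stationary pair with
$$\lambda\sqrt k\le2\nu+\xi,\qquad Q\le3C_1k .$$

At this pair, (6) gives $\rho+r+\tau\lesssim k$. In particular, $\operatorname{rank}\widehat X\lesssim k$. By (S1), the set $B_1=\{a:w_a<1\}$ has at most $2Q/\gamma\lesssim k\Lambda/p$ elements. Outside $B_1$ we have $A-\widehat X=\lambda(R+X_s)$. The first inequality in (7) then gives $\|(A-\widehat X)^{B_1}\|_\Omega\lesssim\lambda\sqrt k$.

Thus $E=(L-\widehat X)^{B_0\cup B_1}$ has rank $O(k)$ and satisfies $\|E\|_\Omega\lesssim\nu+\xi$. Apply Lemma 2.4 with $\theta=1$ to $\sqrt k\,E/(\nu+\xi)$. It provides a set $B_2$ with $|B_2|\lesssim k\Lambda/p$ and $\|E^{B_2}\|_F\lesssim\nu+\xi$. Take $B=B_0\cup B_1\cup B_2$. ∎

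*Proof of Corollary 1.2.* Let $H=A-A_k$. The case $H=0$ is immediate from Theorem 1.1. Otherwise put
$$y_{ij}=\min\Big\{1,\frac{H_{ij}^2\log N}{p\|H\|_F^2}\Big\}.$$
Then $\mathbb E\exp(\sum_\Omega y_{ij})\le\exp(2p\sum_{i,j}y_{ij})\le N^2$. With probability at least $1-1/N$, we therefore have $\sum_\Omega y_{ij}\le3\log N$.

On this event, let $B_0$ consist of the rows that contain a sampled entry with $y_{ij}=1$. By (5), $|B_0|\le3\log N\le3k\Lambda/p$. The remaining sampled entries give $\|H^{B_0}\|_\Omega^2\le3\|H\|_F^2$. Apply Theorem 1.1 with $L=A_k$, followed by the triangle inequality. ∎

## 4 Reconstruction of the whole matrix

In this section we prove Theorem 1.3. Put $\ell=\beta p/\log^2N$, so that $P$ and $P'$ have diagonal entries at most $\ell$. Rows are written as column vectors.

### 4.1 A convex relaxation of incoherence

If $L=PL$, then row $i$ of $L$ is $x=L^TPe_i$, and $\|Pe_i\|^2\le\ell$. For any matrix $Y$, with $\Delta=L-Y$, we obtain
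$$xx^T\preceq\ell L^TL\preceq2\ell\,(Y^TY+\Delta^T\Delta). \tag{11}$$
The columns satisfy the analogous inequality. Replacing $\Delta^T\Delta$ by a variable makes this a convex constraint.

**Algorithm 2** (input: $\Omega$, $\mathrm P_\Omega A$, $p$, $\xi$). Start from $Y=0$. Find a feasible point, with objective within $\xi^2$ of the minimum, of
$$\begin{array}{ll}\underset{X,\ \Gamma\succeq0,\ \Gamma'\succeq0}{\text{minimize}}&\|A-X\|_\Omega^2+\beta(\operatorname{tr}\Gamma+\operatorname{tr}\Gamma'),\\[2pt]
\text{subject to}&xx^T\preceq2\ell\,(Y^TY+\Gamma)\quad\text{for every row $x$ of $X$},\\
&yy^T\preceq2\ell\,(YY^T+\Gamma')\quad\text{for every column $y$ of $X$}.\end{array}\tag{12}$$
Replace $Y$ by $X$ and repeat. After $\lceil\log_2(2+\|A\|_\Omega/\xi)\rceil$ rounds, return $\widehat X=Y$.

By Schur complements, (12) is a semidefinite program.

### 4.2 Sampling near a fixed pair of subspaces

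**Proposition 4.1.** *With probability at least $1-1/N$, the following holds for all $E$ and all $K,K'\succeq0$. Suppose that $xx^T\preceq K$ for every row $x$ of $E(I-P')$, and $yy^T\preceq K'$ for every column $y$ of $(I-P)E$. Then*
$$\|E\|_F^2\lesssim\|E\|_\Omega^2+\frac{\log^2N}p\big(\ell\|E\|_F^2+\operatorname{tr}K+\operatorname{tr}K'\big).$$

*Proof.* We construct a code in which each line pays in proportion to its squared size. All vectors are embedded in $\mathbb R^N=\mathbb R^m\oplus\mathbb R^n$.

*Two formulas for each entry.* Row $i$ of $E(I-P')$ equals $K^{1/2}b_i$ for some $b_i$ with $\|b_i\|\le1$. Likewise, column $j$ of $(I-P)E$ equals $K'^{1/2}b_j$ with $\|b_j\|\le1$. For rows $i$ and columns $j$, put
$$g_i=K'^{1/2}e_i,\quad g_j=K^{1/2}e_j,\quad o_i=Pe_i/\sqrt\ell,\quad o_j=P'e_j/\sqrt\ell .$$
The vectors $o_a$ are fixed and have norm at most $1$. Let $f_a$ be $\sqrt\ell$ times line $a$ of $E$. If $a,a'$ are row $i$ and column $j$, *in either order*, then
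$$E_{ij}=\langle f_a,o_{a'}\rangle+\langle b_a,g_{a'}\rangle. \tag{13}$$

Put $x_a=(\|f_a\|^2+\|g_a\|^2)^{1/2}$. We may assume $E\ne0$, and by homogeneity that
$$\sum_ax_a^2=2\ell\|E\|_F^2+\operatorname{tr}K+\operatorname{tr}K'=\tfrac14 .$$
Then $|E_{ij}|\le1$.

*The code.* Let $\delta$ be the largest power of two not exceeding $1/N$, and let $q=\lceil C_0\log N\rceil$ with $C_0\ge1$. At level $t$, set $z_a=0$ if $x_a\le t/16$, and $z_a=\lceil16x_a/t\rceil$ otherwise. Put $s_a=tz_a/16$. Then $\sum_az_a^2\le256/t^2$, and $s_a\ge x_a$ whenever $z_a>0$.

Under $\pi_t$, the message consists of three parts:

- a sequence $\zeta_1,\zeta_2,\dots$ of independent standard Gaussian vectors in $\mathbb R^N$;
- the integers $z_a$;
- for each $a$ with $z_a>0$ and each of the three vectors $v=f_a/s_a,\ g_a/s_a,\ b_a$, the measurements $\langle\zeta_l,v\rangle$ for $l\le qz_a^2$, each with independent $\mathcal N(0,1)$ noise added.

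Under $\pi_t^0$, the $\zeta_l$ have the same law. The $z_a$ are independent nonnegative integers with probabilities proportional to $e^{-qz^2}$, and the measurements are pure noise. This measure does not depend on $E$.

The normalizing constant for each $z_a$ is at most $1+2e^{-q}\le1+2/N$. Each measurement contributes at most $1/2$ to the divergence, since $\|v\|\le1$. The chain rule gives
$$\mathrm{KL}(\pi_t\|\pi_t^0)\le2+\tfrac52\,q\sum_az_a^2\lesssim t^{-2}\log N .$$

*The decoder.* For each entry, order its two lines so that $z_a\ge z_{a'}$, and estimate the two terms of (13) separately.

For the first term, average the products of the $qz_a^2$ measurements of $f_a/s_a$ with the known numbers $\langle\zeta_l,o_{a'}\rangle$, and multiply by $s_a$. For the second, average the products of the first $qz_{a'}^2$ measurements of $b_a$ and of $g_{a'}/s_{a'}$, and multiply by $s_{a'}$. The ordering ensures that these measurements exist.

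If the relevant integer $z$ is zero, estimate the term by zero, with error at most $t/16$. Otherwise (3), with $u=1/z$, gives the same error bound except with probability $2e^{-cq}$.

For large enough $C_0$, we thus have a code for $E$. There are $O(\log N)$ levels, so its cost is $O(\log^2N)$. Lemma 2.2 completes the proof. ∎

### 4.3 Contraction to the noise level

*Proof of Theorem 1.3.* Assume the event of Proposition 4.1. Consider one round, and put $\eta=\|Y-L\|_F$ and $\nu^2=\|A-L\|_\Omega^2+\xi^2$.

By (11), the triple $(L,\Delta^T\Delta,\Delta\Delta^T)$ is feasible for (12). The computed point therefore satisfies
$$\|A-X\|_\Omega^2+\beta(\operatorname{tr}\Gamma+\operatorname{tr}\Gamma')\le\nu^2+2\beta\eta^2. \tag{14}$$

Let $E=X-L$. Since $L(I-P')=0$, the rows of $E(I-P')$ satisfy the hypothesis of Proposition 4.1 with
$$K=2\ell\,(I-P')(Y^TY+\Gamma)(I-P'),\qquad \operatorname{tr}K\le2\ell\,(\eta^2+\operatorname{tr}\Gamma).$$
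The columns are treated in the same way. As $\ell\log^2N/p=\beta$, the proposition and (14) give
$$\|E\|_F^2\lesssim\nu^2+\beta\eta^2+\beta\|E\|_F^2 .$$
For a small enough absolute constant $\beta$, this implies $\|X-L\|_F\le\frac12\|Y-L\|_F+O(\nu)$.

After $J$ rounds, the error is at most $2^{-J}\|L\|_F+O(\nu)$. Proposition 4.1 with $E=L$ and $K=K'=0$ also gives $\|L\|_F\lesssim\|L\|_\Omega\le\|A\|_\Omega+\nu$. The stated number of rounds therefore suffices. ∎

## 5 Sharpness and an application

### 5.1 The number of exceptional lines

The bound on $|B|$ in Theorem 1.1 and Corollary 1.2 is optimal up to a factor $O(\Lambda)$, even without noise and with unlimited computing time.

**Proposition 5.1.** *Let $p\le1/2$, $g=\lfloor1/(2p)\rfloor$ and $kg\le\min(m,n)$. For every completion method and every $T>0$, there is a matrix $L$ of rank at most $k$ with the following property. With probability at least $1/3$, the output $X$ computed from $(\Omega,\mathrm P_\Omega L)$ satisfies $\|(L-X)^B\|_F>T$ for all $B$ with $|B|<kg/2$.*

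*Proof.* Let $L$ have $k$ diagonal blocks $u_l\mathbf 1^T$ of size $g\times g$ and be zero elsewhere. Take the entries of the $u_l$ to be independent $\mathcal N(0,\sigma^2)$ variables.

Each of the first $kg$ rows has no sample inside its block with probability $(1-p)^g\ge1/2$, independently of the others. With probability at least $1/2$, there are at least $kg/2$ such rows.

For each such row $i$, the entry $L_{ii}$ is still $\mathcal N(0,\sigma^2)$ given the data. If $\sigma$ is large, all these entries satisfy $|L_{ii}-X_{ii}|>T$ with conditional probability at least $2/3$. A line contains at most one of them, so one survives the removal of $B$. Averaging over $L$ gives a fixed matrix with the claimed property. ∎

### 5.2 Exponentially decaying singular values

Let $A_{ij}=f(x_i,y_j)$ for $1\le i,j\le n$. The points $x_i\in[-1,1]$ and $y_j$ are fixed but arbitrary. Neither the points nor $f$ are given to the algorithm.

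**Corollary 5.2.** *Suppose that every $f(\cdot,y_j)$ is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. Let $d=pn$ and $0<\varepsilon<1$, and assume that*
$$k=\Big\lfloor\frac{\varepsilon d}{C\log^2(e+2d)}\Big\rfloor\ge1,$$
*with $C\ge1$ as in Theorem 1.1. With probability at least $1-1/n$, there is a set $B$ of at most $\varepsilon n$ lines such that the output of Algorithm 1 satisfies*
$$\frac1n\|(A-\widehat X)^B\|_F\lesssim\frac{M\varrho^{1-k}}{\varrho-1}+\frac\xi n .$$

*Proof.* Under this hypothesis, truncating the Chebyshev series of $f(\cdot,y_j)$ after degree $k-1$ gives a uniform error of at most $2M\varrho^{1-k}/(\varrho-1)$ [19, Theorem 8.2]. The truncated series form a matrix of rank at most $k$. Now apply Corollary 1.2. ∎

The function $1/(1+(x-y)^2)$ of [20] satisfies the hypothesis with $\varrho=2$ and $M=16/7$ for all real $y$. With a small enough tolerance, its root mean square error outside $\varepsilon n$ lines is thus $O(\exp(-c\,\varepsilon d/\log^2d))$, uniformly in $n$ and in the points. By comparison, the bounds for singular value thresholding in [22], which also allow random noise, decay only polynomially in $d$.

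## 6 Conclusions

About $k\log^2k$ random entries per row determine any square matrix, on most rows and columns, to within a constant times its best rank-$k$ error. Rank continuation finds such an approximation in polynomial time, provided that it may rescale a few lines. Under incoherence, and with $O(\mu k\log^2n)$ entries per row, a sequence of convex programs gives constant-factor stability on the whole matrix.

The results have limitations. Algorithm 1 returns rank $O(k)$ rather than $k$, and its step count assumes exact SVDs. The constants are not optimized, and neither algorithm has been tested numerically. The guarantees concern (1) and (12), not the unmodified iteration of [20]. The analysis of Algorithm 1 does allow additional updates of $X$ that do not increase $F_\lambda$, such as Riemannian conjugate gradient steps at the current rank. We leave open whether such updates give a nearly linear running time, and how far the squared logarithms can be reduced.
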